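# Exact Constrained Segmentation of Noisy Images from the Lagrangian Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual space search solves a constrained labelling problem exactly only when strong duality holds. We show that on a two-dimensional grid, Gaussian noise of any fixed variance in the unary terms makes many more instances tractable. Take any submodular pairwise energy with bounded coefficients on $n$ pixels, and constrain the object's size, its moments up to a fixed degree, and its boundary length. Consider the instances whose dual optimum lies in a fixed bounded region of multipliers where the Lagrangian is submodular. For large $n$, with high probability over the noise, all of them have duality gap at most $n^{-c}$ and can be solved exactly in polynomial time. Without noise this class of instances is NP-hard. For the size constraint alone, we obtain exact solutions for every size, with no bound on the unary terms.

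## 1 Introduction

Prior knowledge about an object often takes the form of a few global statistics, such as its area, centre, covariance and boundary length. Minimizing a submodular segmentation energy takes one minimum cut, but prescribing these statistics makes the problem NP-hard.

Lim, Jung and Kohli [19] attack the problem through its Lagrangian dual. They search a bounded region of multipliers on which the Lagrangian is submodular and collect its minimizers, which form the *characteristic set*. Each minimizer is optimal for its own statistics. For other prescribed statistics the method guarantees only a lower bound. The extended version of [19] reports that the characteristic set is dense in experiments. This raises two questions: why should it be dense, and can the instances between its members be solved?

We answer both in the smoothed model [21]. An adversary chooses the image and the pairwise weights, and independent Gaussian noise is added to the unary terms. The variance is fixed, but it may be arbitrarily small compared with the weights. For bounded coefficients and large $n$, the following hold with high probability, simultaneously for all instances whose dual optimum lies in the search region.

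- The characteristic set contains a labelling that misses the constraints by the contribution of only $O(\log n)$ pixels.
- The duality gap is at most $n^{-c}$.
- An exact optimum is obtained in polynomial time from the dual optimum, two further minimum cuts, and dynamic programming.

Gaps in the characteristic set arise when a large region changes its label all at once. We prove that noise breaks every such region into pieces of logarithmic size. The remaining error is repaired exactly by nearly free pixel flips, arranged as finite difference stencils.

**Related work** Parametric minimum cuts solve the size-constrained problem for some sizes [17, 18]. Convex relaxation handles moment constraints but requires rounding [16]. Carlson et al. [8] study counting and sampling at a fixed label count on bounded-degree graphs. For random integer programs with few constraints and no pairwise terms, small gaps have been proved by repairing a relaxed solution with cheap variables [11, 7]. We borrow this idea and that of optimizing over a core of undecided variables [5]. Gamarnik, Goldberg and Weber [12] use correlation decay to approximate unconstrained random problems with weak interactions. We know of no earlier exact polynomial guarantee for our constraints under weak noise.

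The mechanism is the Imry–Ma effect [15, 3]. Ding and Xia [10] and Aizenman, Harel and Peled [1] proved exponential decay of boundary influence in the planar random field Ising model with constant couplings and constant mean field. Images and moment multipliers break this homogeneity, so Section 5.1 proves the version we need. It uses the surface tension identity of [2], but replaces the path tortuosity argument of [10, 1] with an energy estimate across scales, in the spirit of [4].

## 2 Setup

Let $V=\{1,\dots,N\}^2$ be the four-neighbour grid with edge set $E$, and let $n=N^2$. We identify a labelling $x\in\{0,1\}^V$ with its foreground set. Up to a constant, every submodular pairwise energy has the form

$$f(x)=\sum_{v\in V}y_vx_v+\sum_{uv\in E}w_{uv}|x_u-x_v|,\qquad w_{uv}\ge 0. \tag{1}$$

We assume $w_e\le J$ and $y_v=a_v+\sigma\xi_v$. Here $a$ and $w$ are deterministic, $\sigma>0$, and the $\xi_v$ are independent standard Gaussians. Arithmetic on reals has unit cost.

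Fix a degree $d\ge0$. The vector $H(x)\in\mathbb Z^m$ consists of the boundary length and the moments:

$$h_\partial(x)=\sum_{uv\in E}|x_u-x_v|,\qquad h_{ij}(x)=\sum_{v\in V}\binom{v_1}{i}\binom{v_2}{j}x_v\quad(i+j\le d).$$

Prescribing all $h_{ij}$ is equivalent to prescribing the ordinary moments of degree at most $d$, and $h_{00}(x)=|x|$ is the size. Put $\deg(ij)=i+j$ and $\deg\partial=0$. We measure statistics in the norm $\|z\|=\max_\alpha|z_\alpha|N^{-\deg\alpha}$, in which one flip changes $H$ by at most 4.

A *constraint instance* is a product $\mathcal B$ of $m$ closed intervals with integer or infinite endpoints. This covers equalities, inequalities and omitted constraints. The problem is

$$\min\{f(x):H(x)\in\mathcal B\}. \tag{2}$$

With $f_\lambda=f+\lambda^TH$, its dual is

$$g(\lambda)=\min_x f_\lambda(x)-\sup_{b\in\mathcal B}\lambda^Tb .$$

The *duality gap* is the value of (2) minus $\max g$. For a constant $M$, the search region is

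$$S=\{\lambda:\ |\lambda_\alpha|\le MN^{-\deg\alpha}\text{ for all }\alpha,\ \ w_e+\lambda_\partial\ge0\text{ for all }e\}.$$

The oracle $\mathcal O(\lambda)$ returns a minimizer of $f_\lambda$. It costs one minimum cut whenever all $w_e+\lambda_\partial\ge0$. The characteristic set $\chi_g$ consists of all minimizers of $f_\lambda$ for $\lambda\in S$.

**Definition 1 (Admissible instance).** *An instance $\mathcal B$ is admissible if $g$ attains its maximum over $\mathbb R^m$ at a point of $S$.*

Define the *excess* of a labelling by $\mathrm{ex}_\lambda(x)=f_\lambda(x)-\min f_\lambda$. Every feasible $x$ satisfies

$$f(x)-g(\lambda)\ge \mathrm{ex}_\lambda(x), \tag{3}$$

with equality if $H(x)$ maximizes $\lambda^Tb$ over $\mathcal B$.

**Lemma 1.** *Let $f_\lambda$ be submodular and $\gamma>0$. Let $x^-$ minimize $f_\lambda(x)+\gamma|x|$, and let $x^+$ minimize $f_\lambda(x)-\gamma|x|$. Then $x^-\subseteq x^+$, and for every $x$,*

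$$\mathrm{ex}_\lambda(x)\ge\gamma\big(|x\setminus x^+|+|x^-\setminus x|\big).$$

*Proof.* Submodularity and the optimality of $x^+$ give

$$f_\lambda(x)-f_\lambda(x\cap x^+)\ge f_\lambda(x\cup x^+)-f_\lambda(x^+)\ge\gamma|x\setminus x^+|.$$

Symmetrically, $f_\lambda(x')-f_\lambda(x'\cup x^-)\ge\gamma|x^-\setminus x'|$ for every $x'$. Take $x'=x\cap x^+$ and add the two inequalities. Finally, the first inequality with $x=x^-$ contradicts the optimality of $x^-$ unless $x^-\subseteq x^+$. ∎

## 3 The Algorithm

### 3.1 Algorithm for a Specific Constraint Instance

Set $\gamma=(\log n)^{-1/4}$, $q=\lfloor(\log n)^{4/5}\rfloor$ and $\ell=\lceil\log^3n\rceil$. Two pixels belong to the same *class* if both of their coordinates agree modulo $\ell$. Let $\mathbf e$ be the unit vector of the size multiplier.

> **CloseGap**
>
> 1. Compute a maximizer $\lambda^*$ of $g$ over $S$.
> 2. Set $x^-=\mathcal O(\lambda^*+\gamma\mathbf e)$, $x^+=\mathcal O(\lambda^*-\gamma\mathbf e)$ and $U=x^+\setminus x^-$.
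> 3. For each union $Z$ of $q$ classes, find the best feasible labelling that agrees with $x^-$ outside $U\cup Z$.
> 4. Return the best labelling found.

We use a standard consequence of the planar separator theorem [20]. Any $k$ pixels can be ordered, in polynomial time, so that each initial segment is joined to the remaining ones by $O(\sqrt k)$ edges. Call such an order *narrow*.

**Lemma 2.** *If the value of (2) is at most $g(\lambda^*)+\gamma q$, then CloseGap returns an optimum. If all connected components of $U$ have at most $C\log n$ pixels and $n\ge n_0(C)$, then it runs in polynomial time, with an exponent depending only on $d$.*

*Proof.* By (3) and Lemma 1, an optimum differs from $x^-$ in at most $q$ pixels outside $U$. Some $Z$ contains them all, which proves the first claim.

For Line 1, use the cutting plane method as in [19]. Every iteration but the last finds a new value of $H$, and $H$ takes polynomially many values. Line 3 has at most $\ell^{2q}=n^{o(1)}$ iterations.

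Suppose that a component of $U\cup Z$ contains more than $q$ pixels of $Z$. We can then list $q+1$ of them so that each after the first is joined to an earlier one by a path whose interior lies in $U$. They lie within distance $q(C\log n+1)<\ell$ of each other, yet two belong to the same class. This is impossible. Hence each component has $O(q\log n)=O(\log^{9/5}n)$ pixels.

Process the components one after another, each in a narrow order. A dynamic programming state records the partial value of $H$ and the labels of those processed pixels that have an unprocessed neighbour in $U\cup Z$. For each state we keep the least partial energy. There are $2^{O(\log^{9/10}n)}=n^{o(1)}$ states per value of $H$. ∎

### 3.2 Guarantees

The following theorems are proved in Section 5.

**Theorem 1.** *Fix $\sigma,A,J,M>0$ and $d\ge0$, and let $n$ be large enough in terms of these constants. Let $|a_v|\le A$ and $0\le w_e\le J$. With probability at least $1-n^{-10}$, the following hold for every admissible instance $\mathcal B$.*

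1. *Some $x\in\chi_g$ and $b\in\mathcal B$ satisfy $\|H(x)-b\|=O(\log n)$.*
2. *Problem (2) is feasible, and its duality gap is at most $n^{-c}$, where $c=2^{-d-3}$.*
3. *CloseGap returns an exact optimum in polynomial time, with an exponent depending only on $d$.*

The instance may be chosen after the noise is revealed. For the size constraint alone, we take $H=h_{00}$ and $S=\mathbb R$, and no admissibility assumption is needed.

**Theorem 2.** *Fix $\sigma,J>0$, and let $n$ be large enough in terms of them. Let $a\in\mathbb R^V$ be arbitrary and $0\le w_e\le J$. With probability at least $1-n^{-10}$, for every $k\in\{0,\dots,n\}$, the problem $\min\{f(x):|x|=k\}$ has duality gap $O(\sqrt{\log n})$, and CloseGap solves it exactly in polynomial time.*

Theorem 1 needs the noise.

**Theorem 3.** *Let $\sigma=0$ and $a_v,w_e\in\{0,1\}$, and impose equality constraints on size and boundary length. Deciding whether strong duality holds is NP-hard, even for admissible instances. Hence so is solving (2).*

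## 4 Application to Image Processing

The energy in the experiments of [19] has unary terms affine in the pixel intensity and constant pairwise weights. Gaussian sensor noise therefore gives exactly our model. Taking $d=2$ covers the prescribed size, centre, variance, covariance and boundary length considered there.

An equality instance $b$ is admissible precisely when, for some $\lambda\in S$, it is a convex combination of the statistics of the minimizers of $f_\lambda$. Dual space search solves $b$ when it equals one of these statistics. Theorem 1 solves every integer point of every such convex hull. There is also a sufficient condition that does not involve the image.

**Proposition 1.** *Let $\theta>0$ and $M\ge(A+2J+\sigma)/\theta$. With probability $1-e^{-\Omega(n)}$, every instance with the following two properties is admissible: it places no lower bound on the boundary length, and $\mathcal B+z$ meets the convex hull of $H(\{0,1\}^V)$ whenever $\|z\|\le\theta n$.*

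*Proof.* With this probability $\sum_v|\xi_v|\le n$, so $\max f-\min f\le(A+2J+\sigma)n$. By the first property, $g(\lambda)=-\infty$ if $\lambda_\partial<0$. The second property, with $z_\alpha=-\theta n\,\mathrm{sign}(\lambda_\alpha)N^{\deg\alpha}$, gives

$$g(\lambda)\le\max f-\theta n\sum_\alpha|\lambda_\alpha|N^{\deg\alpha}.$$

Since $g(0)=\min f$, the maximum is attained in $S$. ∎

The results have three limits.

- They are asymptotic. For weak noise our proof uses blocks whose side is exponential in a power of $J/\sigma$. Such growth is unavoidable in Theorem 4 below [9].
- Theorem 1 says nothing about instances that need unbounded multipliers or a non-submodular Lagrangian.
- The argument is two-dimensional. Theorem 4 is false in three dimensions for weak noise [14].

## 5 Proofs

### 5.1 Noise Removes the Influence of the Boundary

In this subsection the grid is $\mathbb Z^2$, the mean $a$ is arbitrary, and $0\le w_e\le J$. For a finite set $B$, let $f_B$ be the sum of the terms of (1) that involve a pixel of $B$. Let $x^0$ and $x^1$ minimize $f_B$ when all labels outside $B$ are 0 and 1, respectively. Almost surely they are unique. Submodularity gives two standard facts.

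- A minimizer under any other outside labels lies between $x^0$ and $x^1$.
- Both $x^0$ and $x^1$ decrease when $y$ increases.

Let $D(B)=\{v\in B:x^0_v\ne x^1_v\}$. The first fact implies $D(B')\cap B\subseteq D(B)$ for $B\subseteq B'$. Write $\Lambda_r=\{v:|v|_\infty\le r\}$.

**Theorem 4.** *For all $\sigma,J,\varepsilon_0>0$ there is an $r$ such that, for every $a$ and $w$ as above,*

$$\Pr[D(\Lambda_{6r})\cap\Lambda_r\neq\emptyset]\le\varepsilon_0.$$

Let $\Gamma=\Lambda_{6r}\setminus\Lambda_r$ and $\Gamma'=\Lambda_{5r}\setminus\Lambda_{2r}$. Let $F^{ij}$ be the minimum of $f_\Gamma$ with label $i$ on $\Lambda_r$ and label $j$ outside $\Lambda_{6r}$. Define the surface tension

$$\tau=F^{01}+F^{10}-F^{00}-F^{11}.$$

**Lemma 3** (cf. [2]). $\ \mathbb E|D(\Lambda_{6r})\cap\Lambda_r|\le\dfrac{2r+1}{\sigma\sqrt{2\pi}}\,\mathbb E\tau$.

*Proof.* Add $\theta$ to $y$ on $\Lambda_r$, and let $F(\theta)=f_B(x^1)-f_B(x^0)$ for $B=\Lambda_{6r}$. For almost every $\theta$, we have $F'(\theta)=|D(B)\cap\Lambda_r|$. The square $\Lambda_r$ is labelled 0 as $\theta\to\infty$ and 1 as $\theta\to-\infty$, so $\int F'=\tau$. The average of $y$ over $\Lambda_r$ is independent of the orthogonal Gaussian coordinates, and its density is at most $(2r+1)/(\sigma\sqrt{2\pi})$. Integrating over this average first proves the bound. ∎

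The bound $\tau=O(J|D(\Gamma)\cap\Gamma'|/r)$ is easy. We need to replace $J$ in it by an arbitrarily small constant.

**Lemma 4.** *For every $\varepsilon>0$ there is $r_0=r_0(\varepsilon,\sigma,J)$ such that $r\,\mathbb E\tau\le\varepsilon\,\mathbb E|D(\Gamma)\cap\Gamma'|$ for all $r\ge r_0$.*

*Proof.* Here $x^0$, $x^1$ and $D$ refer to $\Gamma$. Call the pixels of $\Gamma\setminus D$ *frozen*. For $v\in D$ put

$$z_v=y_v+\sum_{u\sim v,\ u\text{ frozen}}w_{uv}(1-2x^0_u).$$

Let $E_D$ be the set of edges that touch $D$ and have no frozen end. For $X\subseteq D$, let $w(\partial X)$ be the total weight of the edges of $E_D$ with exactly one end in $X$. The costs of flipping $X$ in $x^0$ and in $x^1$ are

$$e_0(X)=w(\partial X)+z(X),\qquad e_1(X)=w(\partial X)-z(X).$$

Both functions are nonnegative and submodular, hence subadditive.

*Step 1: cutting through cheap sets.* Let $X_0,X_1\subseteq D$ and $3r<k\le4r$. We claim that

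$$\tau\le e_0(X_0)+e_1(X_1)+4J\,\big|\{v\in D\setminus(X_0\cup X_1):|v|_\infty=k\}\big|. \tag{4}$$

Define two labellings $x',x''$ that keep the labels of the frozen pixels. At all other pixels of $\mathbb Z^2$, set them as follows.

| Location of $v$ | $(x'_v,x''_v)$ |
|---|---|
| $X_0\setminus X_1$ | $(1,1)$ |
| $X_1\setminus X_0$ | $(0,0)$ |
| $X_0\cap X_1$ | $(0,1)$ |
| in neither set, inside $\Lambda_k$ | $(1,0)$ |
| in neither set, outside $\Lambda_k$ | $(0,1)$ |

These labellings are candidates for $F^{10}$ and $F^{01}$. Therefore

$$\tau\le z(X_0)-z(X_1)+\sum_{uv\in E_D}w_{uv}\big(|x'_u-x'_v|+|x''_u-x''_v|\big).$$

If $u$ or $v$ lies in $X_0\cup X_1$, the bracket is at most the number of the sets $X_0,X_1$ that separate $u$ from $v$. Otherwise it is 2 on edges leaving $\Lambda_k$ and 0 on the rest. Each pixel of $\Lambda_k$ lies on at most two leaving edges. This proves (4).

*Step 2: an energy budget across scales.* Let $[t]_e$ denote $t$ clipped to $[-w_e,w_e]$, and let $\Phi_e(t)=\int_0^t[t']_e\,dt'$. Then $\Phi_e(t)\ge w_e|t|-w_e^2/2$. For $\mu>0$, let $\psi^\mu$ be the maximizer of

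$$\Psi_\mu(\psi)=\sum_vz_v\psi_v-\sum_{uv\in E_D}\Phi_{uv}(\psi_u-\psi_v)-\frac\mu2\sum_v\psi_v^2$$

among real functions supported on $D\cap\Gamma'$. Applying $|z(X)|\le w(\partial X)$ to the level sets of $\psi$ gives $\sum z_v\psi_v\le\sum_{E_D}w_{uv}|\psi_u-\psi_v|$. Hence

$$0\le\max\Psi_\mu\le2J^2|D\cap\Gamma'|.$$

Evaluating $\Psi_{\mu/4}$ at $\psi^\mu$ shows that $\max\Psi_{\mu/4}\ge\max\Psi_\mu+\frac38\mu\|\psi^\mu\|_2^2$. Summing over $\mu_i=4^{-i}$ gives

$$\sum_{i\ge1}\mu_i\|\psi^{\mu_i}\|_2^2\le6J^2|D\cap\Gamma'|.$$

Fix $0<\delta\le\sigma/3$ and positive integers $K$ and $j$, to be chosen at the end. Write $\mathcal M=\mathbb E|D\cap\Gamma'|$. There is a deterministic $i\le j$ such that $\mu=\mu_i$ and $\psi=\psi^\mu$ satisfy

$$\mu\,\mathbb E\|\psi\|_2^2\le6J^2\mathcal M/j. \tag{5}$$

Put $s=K2^i$ and $t=\delta/s$, so that $\mu s^2=K^2$. Assume $r\ge K2^{j+1}$. Tile the plane by $s\times s$ blocks, and keep those that meet $\Lambda_{4r}\setminus\Lambda_{3r}$. For such a block $Q$, the concentric $3s\times3s$ square $\hat Q$ lies in $\Gamma'$.

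*Step 3: the pixels removed by a small shift form a cheap set.* Fix $Q$. Let $D_\theta$ be the set $D$ for the field $y+\theta\mathbf 1_{\hat Q}$. Tildes denote objects at $\theta=t$. Put $X=D\setminus D_t$ and $R=D\cap D_t$. We claim that

$$e_1(X)\le\int_0^t|D_\theta\cap\hat Q|\,d\theta. \tag{6}$$

By monotonicity, $\tilde x^1\cup x^0=x^1\setminus X$. Submodularity and $t\ge0$ give

$$f_\Gamma(\tilde x^1\cup x^0)+\tilde f_\Gamma(\tilde x^1\cap x^0)\le\tilde f_\Gamma(\tilde x^1)+f_\Gamma(x^0).$$

The first term equals $f_\Gamma(x^1)+e_1(X)$, and the second is at least $\tilde f_\Gamma(\tilde x^0)$. So $e_1(X)$ is at most the increase of $f_\Gamma(x^1)-f_\Gamma(x^0)$ from $\theta=0$ to $\theta=t$. As in Lemma 3, this increase is the integral in (6).

*Step 4: the pixels that survive the shift use up the budget.* We claim that

$$|R\cap Q|\le\frac{8}{K^2}|D\cap\hat Q|+\frac{20K^2}{\delta^2}\,\mu\sum_{v\in\hat Q}(\psi_v^2+\tilde\psi_v^2). \tag{7}$$

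The optimality condition for $\psi$ at $v\in D\cap\Gamma'$ reads

$$y_v=\mu\psi_v+\sum_{u\sim v}\phi_{vu},$$

where $\phi_{vu}=[\psi_v-\psi_u]_{uv}$ for $u\in D$, and $\phi_{vu}=w_{uv}(2x_u^0-1)$ for frozen $u$. The analogous equation holds at $\theta=t$.

Let $\Delta=\tilde\psi-\psi$, and consider a neighbour $u$ of $v\in R\cap\hat Q$.

- If $u\notin R$, monotonicity gives $\tilde x^1_u=0$ or $x^0_u=1$. Thus $\tilde\phi_{vu}=-w_{uv}$ or $\phi_{vu}=w_{uv}$. In both cases $\tilde\phi_{vu}-\phi_{vu}\le0$.
- If $u\in R$, then $\tilde\phi_{vu}-\phi_{vu}=c_{uv}(\Delta_v-\Delta_u)$ for some $c_{uv}=c_{vu}\in[0,1]$.

Subtracting the two optimality conditions gives

$$t\le\mu\Delta_v+\sum_{u\in R,\,u\sim v}c_{uv}(\Delta_v-\Delta_u).$$

Put $\omega=\max(t/\mu-\Delta,0)$. At every $v\in R\cap\hat Q$ with $\omega_v>0$, we obtain

$$\mu\omega_v\le\sum_{u\in R,\,u\sim v}c_{uv}(\omega_u-\omega_v).$$

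Let $\zeta_v=\max(1-\mathrm{dist}_\infty(v,Q)/s,0)$. Multiply by $\zeta_v^2\omega_v$ and sum over $v\in R$. An edge $uv$ inside $R$ contributes

$$c_{uv}\big[\omega_u\omega_v(\zeta_u-\zeta_v)^2-(\zeta_u\omega_u-\zeta_v\omega_v)^2\big]$$

to the right side. This is at most $(\omega_u^2+\omega_v^2)/(2s^2)$, and it vanishes unless both ends lie in $\hat Q$. Therefore

$$\sum_{R\cap Q}\omega_v^2\le\frac2{K^2}\sum_{R\cap\hat Q}\omega_v^2 .$$

Now use $(t/\mu)^2\le2\omega^2+2\Delta^2$ on the left and $\omega^2\le2(t/\mu)^2+2\Delta^2$ on the right. The result is

$$|R\cap Q|\le8K^{-2}|R\cap\hat Q|+10(\mu/t)^2\sum_{\hat Q}\Delta_v^2.$$

Since $(\mu/t)^2=\mu K^2/\delta^2$, this proves (7).

By the symmetry $x\mapsto1-x$, $y\mapsto-y$, both (6) and (7) also hold for the downward shift $y-\theta\mathbf 1_{\hat Q}$, with $e_0$ in place of $e_1$.

*Step 5: averaging.* For each block, $G=\sum_{\hat Q}\xi_v/(3s)$ is a standard Gaussian. Shift downward if $G>0$ and upward otherwise. A shift of size $\theta\le t$ replaces $G$ by $G-\alpha\,\mathrm{sign}(G)$, where $\alpha=3s\theta/\sigma\le1$. The new density is at most $2e^{\alpha^2/2}<4$ times the standard one, and the orthogonal Gaussian coordinates are unchanged. So the shift multiplies the expectation of any nonnegative function of $y$ by at most 4.

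Let $X_Q$ and $R_Q$ be the resulting sets. Let $e_Q=e_1(X_Q)$ for an upward shift and $e_Q=e_0(X_Q)$ for a downward shift. By (6) and (7),

$$\mathbb Ee_Q\le\frac{4\delta}s\mathbb E|D\cap\hat Q|,\qquad
\mathbb E|R_Q\cap Q|\le\frac8{K^2}\mathbb E|D\cap\hat Q|+\frac{100K^2}{\delta^2}\mu\,\mathbb E\sum_{\hat Q}\psi_v^2 .$$

For each $k$, apply (4) to the blocks meeting $\{|v|_\infty=k\}$. Take $X_1$ to be the union of their sets $X_Q$ with upward shifts, and $X_0$ the union of those with downward shifts. Each block is used for at most $s$ values of $k$. Summing over the $r$ values of $k$ gives

$$r\tau\le s\sum_Qe_Q+4J\sum_Q|R_Q\cap Q|.$$

Each pixel lies in at most nine squares $\hat Q$. By (5),

$$r\,\mathbb E\tau\le\Big(36\delta+\frac{288J}{K^2}+\frac{21600J^3K^2}{\delta^2j}\Big)\mathcal M .$$

Choose $\delta$ small, then $K$ large, then $j$ large. ∎

*Proof of Theorem 4.* Let

$$p(r)=\sup_{a,w}\sum_{v\in\Lambda_r}\Pr[v\in D(v+\Lambda_r)].$$

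The class of pairs $(a,w)$ is invariant under translation. For $v\in\Gamma'$ we have $v+\Lambda_r\subseteq\Gamma$, and 25 translates of $\Lambda_r$ cover $\Gamma'$. Hence $\mathbb E|D(\Gamma)\cap\Gamma'|\le25p(r)$. For $r\ge r_0$, Lemmas 3 and 4 give

$$\mathbb E|D(\Lambda_{6r})\cap\Lambda_r|\le30(\varepsilon/\sigma)\,p(r). \tag{8}$$

For $v\in\Lambda_r$ we have $\Lambda_{6r}\subseteq v+\Lambda_{7r}$, and 49 translates of $\Lambda_r$ cover $\Lambda_{7r}$. Thus $p(7r)\le1470(\varepsilon/\sigma)p(r)$. With $\varepsilon=\sigma/3000$, we get $p(7^kr_0)\to0$ as $k\to\infty$. Now apply (8) and Markov's inequality. ∎

### 5.2 The Undecided Set Has Small Components

**Lemma 5.** *Fix $\sigma,J,M,d$. There is a constant $C$ such that, for large $n$ and arbitrary $a$, the following holds with probability at least $1-n^{-11}$. For every $\lambda\in S+\mathbb R\mathbf e$, and every choice of $x^\pm$ in Lemma 1 with $\gamma=(\log n)^{-1/4}$, all components of $x^+\setminus x^-$ have at most $C\log n$ pixels.*

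*Proof.* For fixed $\lambda$, the function $f_\lambda$ has the form (1) with weights in $[0,J+M]$. Extend it to $\mathbb Z^2$ with zero weights and independent noise. Let $\varepsilon_0=32^{-36}/2$, and take $r$ from Theorem 4 for the weight bound $J+M$. Tile the plane by blocks $v+\Lambda_r$.

For $\kappa>0$, call a block *settled* at $\lambda$ if two conditions hold for $B=v+\Lambda_{6r}$:

- $x^0$ and $x^1$ agree on the block;
- each of them beats every other labelling with the same outside labels by more than $\kappa$.

If the second condition fails, then in one of the two problems some pixel has its two min-marginals within $\kappa$ of each other. Given the other unary terms, this confines its own term to an interval of length $2\kappa$, as in the isolation argument of [6]. So we can fix $\kappa$ such that each block is unsettled with probability at most $2\varepsilon_0$.

Any $k$ blocks include $k/36$ whose squares $B$ are disjoint. A given block lies in at most $16^k$ connected sets of $k$ blocks. Hence, for fixed $\lambda$, the probability that some connected set of $k$ unsettled blocks meets $V$ is at most $n2^{-k}$.

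It remains to treat all $\lambda$ at once. We may assume $\max_{v\in V}|\sigma\xi_v|\le n$. If $|\lambda_{00}+a_v|>2n$ for all $v$, every label is forced by its unary term and $x^+=x^-$. Cover the remaining multipliers by a deterministic net with small constant mesh in the coordinates $\lambda_\alpha N^{\deg\alpha}$. This net has $O(n^2)$ points.

For large $n$, passing from the net point nearest $\lambda$ to $\lambda\pm\gamma\mathbf e$ changes every value of every $f_B$ by less than $\kappa/2$. For a block settled at that net point, $x^0$ and $x^1$ therefore remain the unique minimizers. Both $x^-$ and $x^+$ lie between them, so they agree on the block. A union bound over the net with $k=\lceil20\log_2n\rceil$ finishes the proof. ∎

### 5.3 The Duality Gap

Assume the event of Lemma 5. Let $\lambda^*$ be the output of Line 1, which is a global maximizer of $g$ under the hypotheses of either theorem. By the optimality condition, some $\beta\in\mathcal B$ maximizes $\lambda^{*T}b$ over $\mathcal B$ and is a convex combination of the statistics of the minimizers of $f_{\lambda^*}$.

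Let $b=\lfloor\beta\rfloor\in\mathcal B$. A coordinate of $\beta$ with a nonzero multiplier is an endpoint of its interval, so rounding leaves it unchanged. By (3), it suffices to find a labelling with $H(x)=b$ and small excess.

By Lemma 1, all minimizers of $f_{\lambda^*}$ agree outside $U$. Distinct components of $U$ are not adjacent. The minimizers therefore form a product over the components, and $H$ is additive over this product.

The Shapley–Folkman lemma [22] states that a point in the convex hull of a sum of sets in $\mathbb R^m$ is a sum of points from their convex hulls, all but at most $m$ of which lie in the sets themselves. Apply it to $\beta$, and choose any minimizing labels on the exceptional components. We obtain a minimizer $x^*$ with

$$\|H(x^*)-b\|\le4mC\log n+1. \tag{9}$$

*Proof of Theorem 2.* Here $m=1$, so there is at most one exceptional component $W$. If there is none, the gap is zero. Otherwise there are minimizers $x,x'$ that agree outside $W$ and satisfy $|x|\le k\le|x'|$.

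Change $x$ into $x'$ one pixel at a time, in a narrow order of $W$. Some intermediate labelling has size $k$. Pair it with the labelling obtained by changing the same initial segment of $x'$ into $x$. The two excesses are nonnegative, and their sum is at most $2J$ times the number of edges between that segment and the rest of $W$. So the gap is $O(\sqrt{\log n})$. This is at most $\gamma q$ for large $n$, and Lemma 2 applies. ∎

*Proof of Theorem 1.* Part 1 is (9). Part 3 follows from Part 2 and Lemmas 2 and 5. To prove Part 2, we repair $x^*$ exactly. Put $\eta=n^{-2c}$, so that $\eta^{2^d}=n^{-1/4}$.

*Switches.* A *switch* is a pixel $v$ together with prescribed labels for $v$ and its neighbours. It is *available* at $\lambda$ if both conditions below hold.

- The unary coefficient of each neighbour in $f_\lambda$ exceeds $4(J+M)$ in absolute value and favours its prescribed label.
- Given those labels, flipping $v$ away from its prescribed label costs an amount in $(0,\eta]$.

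Every minimizer of $f_\lambda$ has the prescribed labels at an available switch. If several switches have disjoint closed neighbourhoods, their costs and their effects on $H$ add.

*Stencils.* We use two kinds of groups of switches.

A *border stencil* is one switch on a side of the image, away from the corners. Its pixel has label 0, and its neighbours have labels $0,0,1$ or $0,1,1$. Flipping it changes $h_\partial$ by $+1$ or $-1$, respectively.

For an *$(i,j)$-stencil*, let $k=i+j$ and $P=\lfloor N/4^{d+2}\rfloor$. Choose integers $p_l\in[4^lP,4^lP+P]$ for $1\le l\le k$. Let $o_l=(p_l,0)$ for $l\le i$, and $o_l=(0,p_l)$ for $l>i$. The stencil consists of the $2^k$ interior pixels

$$v+\sum_{l\in I}o_l,\qquad I\subseteq\{1,\dots,k\}.$$

They are at mutual distance at least $P$ and fit in a square of side $N/8$. Each has two neighbours of each label, so its flip preserves $h_\partial$. Its own label is chosen so that the flip has sign $\pm(-1)^{k-|I|}$, with one overall sign for the stencil.

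Flipping this stencil takes $i$ horizontal and $j$ vertical finite differences of each moment polynomial. Wherever it is placed, it changes $h_{ij}$ by $\pm p_1\cdots p_k$. It preserves every $h_{i'j'}$ with $i'<i$ or $j'<j$, and hence every other moment of degree at most $k$.

*Every stencil is available many times.* Take a net of $S$ whose mesh, in the normalized coordinates, is a small multiple of $\eta$. It has polynomial size. At a net point, require the neighbours' coefficients to exceed $4(J+M)+1$ in absolute value and the flip cost to lie in $[\eta/3,2\eta/3]$. This makes the switch available throughout the cell of that point.

Since $a$ and the normalized multipliers are bounded, this event has probability $\Omega(\eta)$. It depends only on the noise in the closed neighbourhood of the switch. Each $(i,j)$-stencil has $\Omega(n)$ translates with disjoint neighbourhoods, because any translate conflicts with only $O(1)$ others. Each border stencil has $\Omega(N)$ such translates. In both cases the expected number of successful translates is $\Omega(n^{1/4})$.

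There are polynomially many stencils up to translation. By a Chernoff bound and a union bound, the following holds with probability at least $1-n^{-11}$: for every $\lambda\in S$, every stencil has at least $n^{1/5}$ available translates with disjoint neighbourhoods. Any $O(\log n)$ stencils can then be placed greedily with disjoint neighbourhoods.

*Exact representation.* We claim that every integer $z$ with $|z|=O(N^k\log n)$ is a signed sum of $O(\log n)$ allowed products $p_1\cdots p_k$. This is clear for $k=0$. For $k\ge1$, write

$$|z|=z_kP^k+\sum_{l<k}z_lP^l,\qquad 0\le z_l<P\ \ (l<k),\qquad z_k=O(\log n).$$

This is a sum of $O(\log n)$ products $q_1\cdots q_k$ with $0\le q_l\le P$. Substituting $q_l=(4^lP+q_l)-4^lP$ expands each of them into $2^k$ signed allowed products.

*Repair.* Start from $x^*$ and correct $h_\partial$ with $O(\log n)$ border stencils. Then correct the moments in order of increasing degree, using $(i,j)$-stencils for $h_{ij}$. No stage disturbs a statistic corrected earlier. Each stage uses $O(\log n)$ flips, so the remaining error stays $O(\log n)$ in norm.

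After $m$ stages we have $H(x)=b$, and the excess is $O(\eta\log n)\le n^{-c}$. ∎

### 5.4 Hardness without Noise

*Proof of Theorem 3.* It is NP-complete to decide whether a planar graph of maximum degree 3 has an independent set of size $k$ [13]. We may assume that the graph has $\nu\ge k$ vertices, none isolated. Compute an orthogonal grid drawing of polynomial size [23], and let $L$ be its total edge length. Magnify it by $100L$ and regard its lattice points as square cells.

Cut each edge in the middle of a straight segment. Each vertex now owns a set of at most $100L^2$ cells that induces a tree. Next to each vertex there is an empty square of side $40L$, and these squares can be taken disjoint. Attach a winding induced path in each square so that all the trees have the same number $s$ of cells.

Replace each cell by $2\times2$ pixels. Each vertex becomes a *region* of area $4s$ and perimeter $4s+4$. Two regions touch exactly when their vertices are adjacent. Add one isolated region, a line of $T=4sk+1$ pixels, and keep all regions away from the image border.

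Set $a_v=0$ in the regions and $a_v=1$ elsewhere. Set $w_e=1$ for edges inside a region and $w_e=0$ otherwise. Then $f\ge0$, and $f(x)=0$ exactly when $x$ is a union of regions. Prescribe size and boundary length

$$b=k\,(4s,\,4s+4).$$

A union of regions with this size consists of $k$ vertex regions. It has this boundary length exactly when no two of them touch. So (2) has value 0 if and only if the graph has an independent set of size $k$.

It remains to check admissibility. Let $b'=(T,2T+2)$ be the statistics of the line, and let $b''$ be those of the union of all vertex regions. The ratio of boundary length to size for $b$ lies between the ratios for $b''$ and $b'$. Hence $b=\alpha'b'+\alpha''b''$ with $\alpha',\alpha''\ge0$. Comparing sizes gives $\alpha',\alpha''\le1$.

Thus $b$ lies in the convex hull of $0$, $b'$, $b''$ and $b'+b''$, all of which are statistics of minimizers of $f$. It follows that $\lambda=0\in S$ maximizes $g$, with $g(0)=0$. ∎
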